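Claude

*Autonomous unpublished manuscript*

*Brief paper*

# Sound perturbation laws for projected actor-critic algorithms on policy simplices

**Abstract**

The actor-critic algorithms of Bhatnagar and Panigrahi for hierarchical Markov decision processes perturb a randomized policy, project it back onto a simplex, and multiply its estimated cost by the perturbation. We ask which perturbation laws are *sound*, meaning that in one-state problems all equilibria of the mean dynamics approach optimality as the perturbation size shrinks. We assume an unbiased critic and a bounded, mean-zero law that does not depend on the iterate. We classify the sound laws on every simplex without obtuse dihedral angles, which covers both usual parametrizations of a policy. They are exactly the nonzero laws supported on the inward facet normals, so only one action can be raised at a time. With three or more actions, this excludes Bernoulli and Hadamard perturbations, and also the symmetric two-simulation estimate under every bounded law. With $N+1$ actions, Bernoulli and Hadamard perturbations admit attracting policies that lose almost a fraction $(N-1)/(N+1)$ of the cost range, however small the perturbation. In contrast, one-action perturbations of a small fixed size, applied independently in all states, give almost sure convergence to the optimal policies of a finite hierarchical problem.

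*Keywords:* Hierarchical decision making; Actor-critic algorithms; Simultaneous perturbation; Projected stochastic approximation; Non-obtuse simplices

## 1. Introduction

In a hierarchical Markov decision process (MDP), a higher level (HL) controller acts once every $T$ instants and a lower level (LL) controller acts at every instant (Chang, Fard, Marcus, & Shayman, 2003). In Bhatnagar and Panigrahi (2006), randomized policies for both levels are learnt by one-simulation simultaneous perturbation stochastic approximation (SPSA) (Spall, 1992, 1997). The perturbations are either independent signs or rows of a Hadamard matrix, as in Bhatnagar, Fu, Marcus, and Wang (2003). A perturbed probability vector may leave the simplex, so it is projected back before it is simulated.

The analysis in that paper is carried out in the interior of the simplex, and the boundary case is referred to Bhatnagar and Kumar (2004). However, optimal policies typically lie at vertices. There the perturbation that is simulated differs from the one that multiplies the cost, and the relative difference does not vanish with the perturbation size.

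Related methods mostly avoid this situation. In Sadegh (1997) and Flaxman, Kalai, and McMahan (2005), perturbations are centred in a shrunken feasible set. In Lam and Zhang (2021) and Zrnic and Mazumdar (2022), the iterate is mixed with a random probability vector, so that it stays feasible. In Jia, Lapucci, and Mansueto (2025), projected coordinate directions are shown to suffice for pattern search, provided the boundary is smooth. It is also well known that a scaled gradient step followed by a Euclidean projection can stall (Bertsekas, 1982). We have not found any work that asks which perturbation laws remain valid after projection onto a set with corners.

We answer this question for non-obtuse simplices. Among bounded mean-zero laws, false equilibria are avoided exactly by the nonzero laws supported on the inward facet normals (Theorem 1). In the interior, validity is a condition on two moments. On the boundary it fixes the directions completely. With at least three actions, these directions are not symmetric about the origin. Hence the two-simulation estimate, which is usually preferred, always has false equilibria, while the one-simulation estimate need not.

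Throughout, the critic is taken to be unbiased for the currently perturbed policy. This is the recursion to which Bhatnagar and Panigrahi (2006) reduce their algorithm in proving their Theorem 1, and we show that the conclusion of that theorem fails for it. We do not study critic error, decreasing perturbation sizes or convergence rates.

Section 2 contains the classification, the attracting false equilibria of the two standard constructions, and a convergent algorithm for hierarchical MDPs. Section 3 works out two examples that start from uniform policies.

## 2. Framework and the actor recursion

Consider first a single state with actions $0,\ldots,N$, where $N\ge2$. A randomized policy is a point $p$ of a simplex $\Theta\subset\mathbb R^N$, whose barycentric coordinates $p_0,\ldots,p_N$ are the action probabilities. Its value is the affine function $f(p)=\sum_iQ_ip_i$, whose gradient we denote by $g$. Every $g\in\mathbb R^N$ arises from some nonnegative costs $Q$.

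Let $\nu_i$ be the inward unit normal of the facet $\{p_i=0\}$, and let $G_{ij}=\langle\nu_i,\nu_j\rangle$. The gradient of $p_i$ is $w_i\nu_i$ for some $w_i>0$. Thus

$$\sum_iw_i\nu_i=0, \tag{1}$$

and up to scale this is the only linear relation among the normals.

We call $\Theta$ *non-obtuse* if $G_{ij}\le0$ for all $i\ne j$. Both usual policy simplices are non-obtuse:

- The simplex $T_P=\{y\ge0:\sum_{j=1}^Ny_j\le1\}$ of Bhatnagar and Panigrahi (2006) has $\nu_j=e_j$ for $j\geq 1$ and $\nu_0=-\mathbf 1/\sqrt N$.
- The simplex $\Sigma=\{p\ge0:\sum_{i=0}^Np_i=1\}$, viewed in its affine hull, has $\nu_i$ proportional to $e_i-\mathbf 1/(N+1)$.

Let $\Gamma$ be the Euclidean projection onto $\Theta$, and fix $\delta>0$. The actor recursion is

$$p(n+1)=\Gamma\Big(p(n)-c(n)\frac{Y(n)}{\delta}Z(n)\Big),\qquad \sum_nc(n)=\infty,\quad\sum_nc(n)^2<\infty. \tag{2}$$

Given the past and $Z(n)$, the critic output $Y(n)$ has mean $f(\Gamma(p(n)+\delta Z(n)))$ and bounded variance. The $Z(n)$ are either independent copies of a bounded mean-zero vector $Z$, or run through a cycle whose empirical law is that of $Z$. Bhatnagar and Panigrahi (2006) take $\Theta=T_P$ and $Z=-\hat\Delta$, with $\hat\Delta$ given by one of the following.

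*Construction (A).* The entries of $\hat\Delta$ are independent symmetric signs.

*Construction (B).* Take $N$ nonconstant columns of the Sylvester–Hadamard matrix $H_P$, where $P=2^{\lceil\log_2(N+1)\rceil}$. Then $\hat\Delta$ cycles through the $P$ rows.

In both cases the entries of $Z$ are pairwise independent symmetric signs.

For $I\subsetneq\{0,\ldots,N\}$, let $\Pi_I$ be the projection onto the cone $\{v:\langle\nu_i,v\rangle\ge0,\ i\in I\}$. Let $C_I$ be the cone generated by $\{\nu_i:i\in I\}$, and put $I(p)=\{i:p_i=0\}$. The ordinary differential equation (ODE) associated with (2) is

$$\dot p=\Pi_{I(p)}(-h(p)),\qquad h(p)=\frac1\delta E\big[Z\,f(\Gamma(p+\delta Z))\big]. \tag{3}$$

Its solutions are unique because $h$ is Lipschitz (Dupuis & Nagurney, 1993). A point $p$ is an equilibrium exactly when $h(p)\in C_{I(p)}$. It minimizes $f$ exactly when $g\in C_{I(p)}$.

We call the law of $Z$ **sound** if, for every $Q$ and $\varepsilon>0$, all equilibria of (3) satisfy $f(p)\le\min_iQ_i+\varepsilon$ once $\delta$ is small enough.

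### 2.1. Classification of the sound laws

Let $\Theta$ be non-obtuse, and join $i$ to $j$ when $G_{ij}<0$. This graph is connected (see Fiedler, 2011). Indeed, the part of the sum (1) over a proper component would be orthogonal to its own negative and hence zero, which is impossible.

For a nonempty proper subset $I$, the principal submatrix $G_I$ is positive definite with nonpositive off-diagonal entries. Hence $G_I^{-1}\ge0$ entrywise, and $G_I^{-1}>0$ when $I$ is connected (Berman & Plemmons, 1994, Chapter 6).

The following lemma does not use non-obtuseness.

**Lemma 1.** *Suppose the law of $Z$ is sound. Let $I$ be nonempty and proper, and put $\lambda_i=\langle\nu_i,\Pi_IZ\rangle$. Then*

$$E[\lambda_iZ]=\sum_{l\in I}M_{li}\nu_l,\qquad i\in I,$$

*for an invertible matrix $M$ with $M^{-1}\ge0$. If $|I|\ge2$, no column of $M$ is strictly positive.*

**Proof.** Fix $p$ with $I(p)=I$. Since $Z$ is bounded, $\Gamma(p+\delta Z)=p+\delta\Pi_IZ$ for all small $\delta$. Since $EZ=0$, we then have $h(p)=Bg$, where $B=E[Z(\Pi_IZ)^{\mathrm T}]$ does not depend on $\delta$.

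If $Bg\in C_I$, then $p$ is an equilibrium for all small $\delta$. By soundness it is a minimizer, so $g\in C_I$. The cone $C_I$ contains no line, so $B$ is invertible and $B^{-1}C_I\subseteq C_I$. Thus $B^{-1}$ preserves the span of $\{\nu_l:l\in I\}$ and has a nonnegative matrix in this basis. Since $B\nu_i=E[\lambda_iZ]$, the first claim follows.

Each row of $M^{-1}$ is nonnegative and nonzero. A strictly positive column $i$ of $M$ would therefore give $(M^{-1}M)_{ji}>0$ for $j\ne i$, which is false. □

**Theorem 1.** *Let $\Theta$ be a non-obtuse simplex, and let $Z$ be bounded with mean zero. The following are equivalent.*

1. *The law of $Z$ is sound.*
2. *Almost surely $Z$ lies on one of the rays $\{s\nu_i:s\ge0\}$, and $\Pr(Z\ne0)>0$.*
3. *For every $\delta>0$ and every $Q$, the equilibria of (3) are exactly the minimizers of $f$.*

**Proof.** Clearly 3 implies 1.

*Proof that 1 implies 2.* Put $z_l=\langle\nu_l,Z\rangle$. Fix $i$ and let $\zeta_l=z_l-G_{il}z_i$. Lemma 1 with $I=\{i\}$ shows that $E[z_i^+Z]$ is a positive multiple of $\nu_i$. Hence

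$$\Pr(z_i>0)>0,\qquad E[z_i^+\zeta_l]=0\quad\text{for all }l. \tag{4}$$

We show that every $\zeta_l$ vanishes almost surely on $\{z_i>0\}$. List the indices, starting from $i$, so that each initial segment is connected. Note that $\zeta_i=0$. Let $I$ be a proper initial segment with last element $j\ne i$, and assume the claim on $I\setminus\{j\}$.

Define $u=\sum_{l\in I}(G_I^{-1})_{lj}\nu_l$. All its coefficients are strictly positive. Also $\langle\nu_j,u\rangle=1$, and $\langle\nu_l,u\rangle=0$ for the other $l\in I$. Let $Z'$ be the orthogonal projection of $Z$ onto the span of $\{\nu_l:l\in I\}$. The induction hypothesis gives

$$Z'=z_i\nu_i+\zeta_ju\quad\text{on }\{z_i>0\}.$$

The optimality conditions for the projection read $\Pi_IZ=Z+\sum_{l\in I}y_l\nu_l$, with $y_l\ge0$ and $y_l\lambda_l=0$. If $\lambda_i>0$, then $y_i=0$ and so $\lambda_i\le z_i$. Hence $\lambda_i$ vanishes off $\{z_i>0\}$. It depends on $Z$ only through $Z'$, so on that event

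$$\lambda_i=z_i\,\phi(\zeta_j/z_i),\qquad\phi(s)=\langle\nu_i,\Pi_I(\nu_i+su)\rangle.$$

We claim that $\phi$ is nondecreasing, and strictly increasing near zero. This is a strict form of the isotonicity of projections studied by Isac and Németh (1986), and we verify it directly.

For $J\subseteq I$, let $L_J$ be the orthogonal projector onto $\{\nu_l:l\in J\}^\perp$. At each $s$, the continuous function $\phi$ equals one of the finitely many affine functions $\langle L_J\nu_i,\nu_i+su\rangle$. If $i\in J$, then $L_J\nu_i=0$. Otherwise

$$L_J\nu_i=\nu_i+\sum_{l\in J}y^J_l\nu_l,\qquad y^J=-G_J^{-1}(G_{li})_{l\in J}\ge0.$$

Each slope is therefore $0$ or $y^J_j\ge0$, so $\phi$ is nondecreasing.

For $J=I\setminus\{i\}$ we have $y^J_l=(G_I^{-1})_{li}/(G_I^{-1})_{ii}>0$ and $\langle\nu_i,L_J\nu_i\rangle>0$. Thus $L_J\nu_i$ satisfies the optimality conditions for $\Pi_I\nu_i$ strictly. The same $J$ then applies for all small $|s|$, where the slope is $y_j^J>0$. This proves the claim about $\phi$.

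By (4),

$$\rho:=E[\lambda_i\zeta_j]=E\big[z_i\,\zeta_j\,(\phi(\zeta_j/z_i)-\phi(0));\ z_i>0\big].$$

The integrand is nonnegative, and is positive wherever $\zeta_j\ne0$. By Lemma 1,

$$\sum_{l\in I}M_{li}\nu_l=E[\lambda_iZ']=E[\lambda_iz_i]\,\nu_i+\rho\,u.$$

If $\rho>0$, column $i$ of $M$ is strictly positive, contrary to Lemma 1. Hence $\rho=0$, and $\zeta_j=0$ almost surely on $\{z_i>0\}$.

This covers all indices but the last. That one follows from $\sum_lw_l\zeta_l=0$, a consequence of (1). We conclude that $Z=z_i\nu_i$ almost surely on $\{z_i>0\}$. By (1), a nonzero $Z$ has $z_i>0$ for some $i$. Together with (4), this gives statement 2.

*Proof that 2 implies 3.* By (1) and $EZ=0$, each open ray has positive probability. Fix $p$, with support $U$. For $t>0$ let $q=\Gamma(p+t\nu_i)$. Then $q-p=t\nu_i+\sum_ly_l\nu_l$, with $y_l\ge0$ and $y_lq_l=0$. For $j\ne i$,

$$\frac{q_j-p_j}{w_j}=y_j+tG_{ji}+\sum_{l\ne j}G_{jl}y_l. \tag{5}$$

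Either $q_j=0$ or $y_j=0$, and in both cases $q_j\le p_j$. Hence

$$f(q)-f(p)=\sum_{j\in U\setminus\{i\}}(p_j-q_j)(Q_i-Q_j).$$

Suppose a path joins $i$ to $j\in U\setminus\{i\}$ and has no interior vertex in $U$. Each interior vertex $l$ has $q_l=p_l=0$, so (5) gives $y_l>0$ successively along the path. At $j$, either $q_j=0$, or $y_j=0$ and (5) is negative. In both cases $q_j<p_j$.

Averaging over $Z$, we obtain

$$h(p)=\sum_i\theta_i\nu_i,\qquad\theta_i=\sum_{j\in U\setminus\{i\}}a_{ij}(Q_i-Q_j),$$

where $a_{ij}\ge0$, and $a_{ij}>0$ whenever such a path exists. By (1), $p$ is an equilibrium exactly when, for some real $\tau$, we have $\theta_i=\tau w_i$ on $U$ and $\theta_i\ge\tau w_i$ off $U$. A minimizer satisfies this with $\tau=0$.

Conversely, let $p$ be an equilibrium. A costliest action in $U$ has $\theta_i\ge0$ and a cheapest one has $\theta_i\le0$, so $\tau=0$. If $Q$ were not constant on $U$, a shortest path from the costliest actions of $U$ to the rest of $U$ would give $\theta_i>0$ at its start. So $Q$ is constant on $U$. For $i\notin U$, a shortest path to $U$ gives $\sum_ja_{ij}>0$. Then $\theta_i\ge0$ shows that $Q_i$ is at least that constant. Hence $p$ is a minimizer. □

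The definition of soundness applies unchanged to affine costs on any convex polytope.

**Corollary 1.** *(a) On $T_P$ with $N\ge2$, no mean-zero law on $\{\pm1\}^N$ is sound.*

*(b) Suppose two facets of a convex polytope meet in a ridge at an acute dihedral angle, as happens in every simplex of dimension at least two. Then no bounded symmetric law is sound. The two-simulation estimate*

$$\frac{Z}{2\delta}\big[f(\Gamma(p+\delta Z))-f(\Gamma(p-\delta Z))\big]$$

*is unsound for every bounded law.*

**Proof.** (a) The only sign vector on a normal ray is $-\mathbf 1$.

(b) Here $-1<G_{ij}<0$; in a simplex, (1) provides such a pair. Suppose the law is sound. Lemma 1 applies to the two facets and to their ridge, and the first induction step above uses only $G_{ij}<0$. With symmetry, it gives $z_j=G_{ij}z_i$ on $\{z_i\ne0\}$ and $z_i=G_{ij}z_j$ on $\{z_j\ne0\}$. Hence $z_i=0$ almost surely, contradicting (4). Finally, the mean of the two-simulation estimate is the field $h$ of the symmetrized law. □

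Non-obtuseness cannot be dropped from Theorem 1. In a triangle with $G_{12}>0$, the two acute angles force $Z=z_i\nu_i$ on $\{z_i>0\}$ for $i=1,2$. But $Z=z_1\nu_1$ with $z_1>0$ also has $z_2>0$, so no law is sound. We do not classify obtuse simplices of higher dimension.

### 2.2. Traps of Constructions (A) and (B)

Call a vertex $v$ a *trap* if $\langle h(v),v'-v\rangle>0$ for every other vertex $v'$. Traps attract the noisy recursion as well as the ODE.

**Lemma 2.** *Let $v$ be a trap for a fixed $\delta$, and let $c(n)=a/(n+b)$. The probability that $p(n)\to v$ tends to one as $b\to\infty$ and $p(0)\to v$.*

**Proof.** By continuity, there are $r,\kappa>0$ such that $\langle h(p),p-v\rangle\ge\kappa|p-v|$ for $p\in\Theta$ with $|p-v|\le r$. For independent perturbations, nonexpansiveness of $\Gamma$ gives, in this neighbourhood,

$$E\big[|p(n+1)-v|^2\mid\text{past}\big]\le|p(n)-v|^2-2\kappa c(n)|p(n)-v|+Cc(n)^2.$$

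For cyclic perturbations the same inequality holds from one cycle to the next. Indeed, within a cycle the iterate moves by $O(c(n))$ in mean square norm, and the step size changes by $O(c(n)^2)$.

The supermartingale maximal inequality bounds the probability of leaving the neighbourhood by $(|p(0)-v|^2+C\sum_nc(n)^2)/r^2$. If it is never left, then $|p(n)-v|$ converges and $\sum_nc(n)|p(n)-v|<\infty$ (Robbins & Siegmund, 1971). Hence $p(n)\to v$. □

**Proposition 1.** *Let $\Theta=T_P$, $N\ge2$ and $0<\delta\le1/2$.*

*(a) Under (A), or under (B) with any choice of columns, $e_1$ is a trap if $Q_0=0$, $Q_2=\cdots=Q_N=1$ and $0<Q_1<(N-1)/(N+1)$.*

*(b) Under (A), or under (B) with $N=P-1$, suppose all costs lie in $[0,1]$. Then $e_i$, $i\ge1$, is a trap whenever*

$$Q_i<\frac1N\sum_{j=1}^NQ_j-\frac2N.$$

**Proof.** By relabelling, it suffices to consider $e_1$. Put $D_j=Q_j-Q_1$, $R=\{j\ge2:Z_j=1\}$ and $k=|R|$. Recall that $\Gamma(y)=(y-t\mathbf 1)^+$, with the least $t\ge0$ that makes the result feasible. The scaled cost change $m=[f(\Gamma(e_1+\delta Z))-f(e_1)]/\delta$ is therefore

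$$m=\begin{cases}0,&Z_1=1,\\ D_0,&Z=-\mathbf 1,\\ \dfrac2{k+1}\sum_{j\in R}D_j,&\text{otherwise.}\end{cases}$$

It follows that $\langle h(e_1),-e_1\rangle=E[m]$ and $\langle h(e_1),e_j-e_1\rangle=2E[m;\,j\in R]$. We show that these are positive.

(a) In the third case $m\ge1-Q_1$, so $E[m;\,j\in R]\ge(1-Q_1)/4$. Let $\beta=\Pr(Z=-\mathbf 1)$. Since $E(1-\sum_jZ_j)^2=N+1$, we have $\beta\le1/(N+1)$. Hence

$$E[m]\ge(1-Q_1)(\tfrac12-\beta)-Q_1\beta=\tfrac12(1-Q_1)-\beta>0.$$

(b) The hypothesis says that $\sigma:=\sum_{j\ge2}D_j>2$, which forces $N\geq4$.

Under (A), condition on $Z_1=-1$. For distinct $j,l\geq 2$ put $a=E[2/(k+1);\,j\in R]$ and $b=E[2/(k+1);\,j,l\in R]$. Comparing each set $R$ that contains $j$ but not $l$ with $R\cup\{l\}$ gives $0\le a-b\le3b/2$. Also $a\ge2^{1-N}$. Thus

$$E[m;\,j\in R]=(a-b)D_j+b\sigma>0,\qquad E[m]=2^{1-N}D_0+a\sigma>0.$$

Under (B), the columns are the nontrivial characters of a binary vector space, so $k=P/2$ in the third case. Given $Z_1=-1$ and $j\in R$, the product $j'$ of columns $1$ and $j$ belongs to $R$. Every other column belongs to $R$ with probability $1/2$. Hence

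$$E[m;\,j\in R]=\frac{\sigma+D_j+D_{j'}}{2(P+2)}>0,\qquad E[m]=\frac{D_0}{P}+\frac{\sigma}{P+2}>0.\qquad\square$$

For instance, take $Q_j=j/N$ in part (b). Every action with $1\le j<(N-3)/2$ is then a trap, and none of these is optimal.

### 2.3. An algorithm for hierarchical MDPs

We now return to the hierarchical model, with finite state and action sets. Its state is $x=(x^u,x^l)$. The HL action $a^u$ costs $K(x^u,a^u)$ and is held for $T$ instants. The LL action $a^l$ at instant $t$ of the period costs $\alpha^tR^l(x,a^u,a^l)$, where $0<\alpha\le1$. At the end of the period the HL state moves and the LL state is reinitialized. Periods are discounted by $\gamma<1$.

We regard this as one MDP with two kinds of nodes. At a node $x$, the action $a^u$ is chosen and the process moves to the node $(x,a^u,0)$. At a node $(x,a^u,t)$, $0\le t<T$, the LL action is chosen and $t$ advances. After $t=T-1$, the process stops with probability $1-\gamma$, and otherwise moves to the next HL node. The optimal total cost from an HL node is then the optimal hierarchical value $V^\star$.

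From now on $x$ denotes any node and $k_x$ its number of actions. The policy $\pi(x)$ lies in the symmetric simplex $\Sigma$ on these actions. At iteration $n$, each node independently draws a uniform action $i_n(x)$, and we set

$$\bar\pi_n(x)=\Gamma\big(\pi_n(x)+\delta e_{i_n(x)}\big).$$

Let $Y_n(x)$ be the total cost of a trajectory of $\bar\pi_n$ simulated from $x$. With step sizes as in (2), the update is

$$\pi_{n+1}(x)=\Gamma\Big(\pi_n(x)-c(n)\frac{k_xY_n(x)}{\delta}e_{i_n(x)}\Big). \tag{6}$$

Projection onto $\Sigma$ ignores multiples of $\mathbf 1$, so these are the directions of Theorem 1. Within a node, (6) is a randomized coordinate scheme in the spirit of Kiefer and Wolfowitz (1952). All nodes are still perturbed simultaneously, and only one policy is simulated per iteration.

### 2.4. Convergence analysis

Soundness concerns equilibria and does not by itself exclude cycling. We therefore need a descent inequality that holds up to the boundary.

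**Lemma 3.** *Let $p\in\Sigma$, $0<\delta\le1$ and $m_i=\langle Q,\Gamma(p+\delta e_i)-p\rangle/\delta$. Suppose $h=\kappa m+\beta\mathbf 1+\eta$, where $\kappa\ge1$, $\beta\in\mathbb R$ and $|\eta|\le\varepsilon$. Put $d=\Pi_{I(p)}(-h)$. Then there is a set $A$, containing the support of $p$, such that*

$$\langle Q,d\rangle\le-\tfrac38u^2+\varepsilon u,\qquad\langle Q,p\rangle-\min_iQ_i\le5u+4\varepsilon. \tag{7}$$

*Here $u=(\sum_{i\in A}(Q_i-\bar Q_A)^2)^{1/2}$, and $\bar Q_A$ is the average of $Q$ over $A$.*

**Proof.** We have $\Gamma(p+\delta e_i)=(p+\delta e_i-t_i\mathbf 1)^+$, where $t_i+\sum_{j\ne i}\min(p_j,t_i)=\delta$. Hence

$$\delta m_i=\sum_{j\ne i}\min(p_j,t_i)(Q_i-Q_j).$$

Let $t$ solve $t+\sum_j\min(p_j,t)=\delta$. Then $t\le t_i$, with equality if $p_i=0$. Put $b_j=\min(p_j,t)$ and $W=\sum_jb_j$. Since $W\ge t$, we have $W\ge\delta/2$.

The numbers $a_{ij}=\min(p_j,t_i)-b_j$ are nonnegative and satisfy $\sum_{j\ne i}a_{ij}=b_i-(t_i-t)\le b_i$. Their total is therefore at most $W$, and

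$$\delta m_i=WQ_i-\sum_jb_jQ_j+\sum_{j\ne i}a_{ij}(Q_i-Q_j). \tag{8}$$

Let $A=\{i:p_i>0\text{ or }d_i>0\}$, and let $\tau$ be the average of $h$ over $A$. The optimality conditions for $d$ give $d_i=\tau-h_i$ on $A$. Off $A$ they give $d_i=0$ and $h_i\ge\tau$.

We may assume $\bar Q_A=0$, so that $\langle Q,d\rangle=-\sum_{i\in A}Q_ih_i$. If $a_{ij}>0$ then $j\in A$, and so $Q_i(Q_i-Q_j)\ge-Q_j^2/4\ge-u^2/4$. By (8),

$$\delta\sum_{i\in A}Q_im_i\ge Wu^2-\tfrac14Wu^2\ge\tfrac38\delta u^2.$$

This gives the first inequality.

Let $r\le\sqrt2\,u$ be the range of $Q$ on $A$. Then $|m_j|\le r$ for $j\in A$, and $\langle Q,p\rangle\le\min_AQ+r$. Suppose a minimizer $i$ of $Q$ lies outside $A$. Then (8) gives $m_i\le-(\min_AQ-Q_i)/2$, while $h_i\ge\tau$ gives $m_i\ge-r-2\varepsilon$. In all cases, therefore, $\langle Q,p\rangle-\min Q\le3r+4\varepsilon$. □

**Theorem 2.** *For every finite hierarchical MDP there are constants $C_1,\delta_0>0$, depending on the model, such that (6) has the following properties from any initial policy. For each fixed $\delta\in(0,1]$,*

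$$\limsup_{n\to\infty}\|V^{\pi_n}-V^\star\|_\infty\le C_1\delta\quad\text{with probability one}.$$

*If also $\delta\le\delta_0$, then $\pi_n$ converges to the set of optimal policies with probability one.*

**Proof.** Constants below depend only on the model. Let $Q^\pi(x)$ be the vector of action values at $x$, and let $F^\pi(x,y)$ be the expected number of visits to $y$ from $x$. The matrix $F^\pi$ is bounded and Lipschitz in $\pi$, and $F^\pi(x,x)\ge1$. The performance difference identity (see, e.g., Kakade & Langford, 2002) is

$$V^{\bar\pi}(x)-V^\pi(x)=\sum_yF^{\bar\pi}(x,y)\,\langle Q^\pi(y),\bar\pi(y)-\pi(y)\rangle. \tag{9}$$

The mean field of (6) at $x$ has components $h_i=E[V^{\bar\pi}(x)\mid i(x)=i]/\delta$. Replacing $F^{\bar\pi}$ by $F^\pi$ changes (9) by $O(\delta^2)$. By independence, the terms with $y\ne x$ then contribute the same amount for every $i$. Hence Lemma 3 applies at each node, with $Q=Q^\pi(x)$, $\kappa=F^\pi(x,x)$ and $\varepsilon=C\delta$.

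Let $\Phi=\sum_x(V^\pi(x)-V^\star(x))$. Along the projected ODE, (9) gives

$$\dot\Phi=\sum_y\omega_y\langle Q^\pi(y),\dot\pi(y)\rangle,\qquad1\le\omega_y=\sum_xF^\pi(x,y)\le C.$$

The first part of (7) yields $\dot\Phi\le-\frac14\max_yu_y^2+C\delta^2$. The second part, together with (9) for an optimal $\bar\pi$, yields $\Phi\le C(\max_yu_y+\delta)$. Thus, for a suitable $C_1$, we have $\dot\Phi\le-\delta^2$ whenever $\Phi\ge C_1\delta$. Every solution enters $\{\Phi\le C_1\delta\}$ within a time independent of its starting point, and stays there.

In this set $Q^\pi=Q^\star+O(\delta)$. So Lemma 3 also applies with $Q=Q^\star(x)$ and $\varepsilon=C_2\delta$. Let $\Lambda$ be the least positive difference between two entries of any $Q^\star(x)$. (If there is none, every policy is optimal.) Take $\delta\le\delta_0:=\Lambda/(8C_2)$, and put

$$\psi_x=\langle Q^\star(x),\pi(x)\rangle-\min_iQ_i^\star(x).$$

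If $u=0$ in (7), then $\psi_x$ is a difference of two entries of $Q^\star(x)$ and is at most $\Lambda/2$. Hence $\psi_x=0$. Otherwise $u\ge\Lambda/\sqrt2$, and (7) gives $\dot\psi_x\le-\Lambda^2/16$. After a further uniformly bounded time, all $\psi_x$ therefore vanish and remain zero. The policy is then optimal.

Finally, (6) is a projected stochastic approximation on a product of simplices. It has a Lipschitz mean field and martingale difference noise of bounded variance. With probability one, the time shifts of its interpolated path are therefore relatively compact under locally uniform convergence, and each limit solves the projected ODE (Kushner & Yin, 2003, Section 5.2). Thus every limit point of $\pi_n$ is the value, at an arbitrarily late time, of some solution. Both claims follow. □

## 3. Worked examples

We give two examples on $T_P$ in which the ODE reaches a suboptimal trap from uniform initial policies, for all small $\delta$. Both are solved in closed form.

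The conclusions carry over to the recursion when $c(n)=a/(n+b)$. As $b\to\infty$, the interpolated iterates converge in probability to the ODE solution, uniformly on bounded time intervals (Kushner & Yin, 2003, Chapter 8). By Lemma 2, the probability of converging to the trap then tends to one.

*Example 1: Hadamard perturbations reverse the drift along an edge.* Take one state, $N=4$ and $Q=(2,0,22,22,1)$, so that $g=(-2,20,20,-1)$. Action 1 is optimal. Use Construction (B) with the first four nonconstant columns of $H_8$.

While $p_0\ge4\delta$ and $p_1,p_4\geq\delta$, the projection only clips coordinates 2 and 3. Hence $h_1=-2$, $h_4=-1$ and $h_2=h_3\in[10,20]$. From the uniform policy, $p_2$ and $p_3$ reach zero while $p_0$ is still increasing.

Once $p_2=p_3=0$, the values of $[f(\Gamma(p+\delta Z))-f(p)]/\delta$ are as follows. Both columns assume $p_4\ge2\delta$.

| $Z$ | Value | $p_0=s\delta,\ p_1\ge2\delta$ | $p_0=0,\ p_1=r\delta$ |
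|---|---|---|---|
| $(-,-,-,-)$ | $m_1$ | $3$ | $1+2\min(r,1)$ |
| $(-,-,-,+)$ | $m_2$ | $1$ | $\min(r,1)$ |
| $(+,\pm,\mp,-)$ | $m_3$ | $19-17(1-s)^+/3$ | $40/3$ |
| $(+,\pm,\mp,+)$ | $m_4$ | $17-17(3-s)^+/3$ | $0$ |
| $(-,+,+,-)$ | $m_5$ | $43$ | $28+15\min(r,1)$ |
| $(-,+,+,+)$ | $m_6$ | $41-37(2-s)^+/4$ | $15\min(r,3/2)$ |

In both columns,

$$8h_2=8h_3=m_5+m_6-m_1-m_2>0,\qquad4(h_1+h_4)=2m_4-m_1-m_5\le-12.$$

So the solution reaches the edge $p_1+p_4=1$ within $O(\delta)$ of $(p_1,p_4)=(0.6,0.4)$, and stays on that edge. There

$$\dot p_4=\frac{h_1-h_4}{2}=\frac{2m_3-m_2-m_6}{8}\ge\frac{19}{48}.$$

Thus the policy moves away from the optimal action at a speed that does not vanish with $\delta$. It reaches $e_4$ in finite time, and the same inequalities show that $e_4$ is a trap.

*Example 2: the higher level locks in before the lower level has learnt.* Consider the algorithm AA1 of Bhatnagar and Panigrahi (2006) with unbiased critics. It updates both levels together, using an infinite-horizon discounted value at the LL.

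Take one state at each level, three HL actions and two LL actions, with $\alpha<1$, $\gamma=0.9$ and $K=(0,\,0.1,\,1)$. Let $R^l=1-\alpha$ when $(a^u,a^l)=(0,1)$, and $R^l=0$ otherwise. Let $q$ be the probability of LL action 1 under HL action 0. The LL value under that HL action is then $q$. The HL value is $10(p_0q+0.1p_1+p_2)$, whose minimum is zero.

Use either construction, with the LL perturbation uncorrelated with the HL ones. Up to $O(\delta)$, the HL field is then (3) with $g=(1-10q,\ 10-10q)$. The LL solution is $q=1/2-t$ until $q=\delta$, after which $q$ decreases to zero.

While $p_0\ge2\delta$, only $p_2$ is clipped. It reaches zero before $t=0.1$, and $p_1=1/3+4t-5t^2+O(\delta)$. Hence $p_1$ reaches $1-2\delta$ before $t=1/4$, when $g_1\le-3/2$. At $p=(1-s\delta,0)$ with $0\le s\le2$, projecting the four sign vectors gives, up to $O(\delta)$,

$$4h_1=\big(2+\tfrac32s-(s-1)^+\big)g_1-\big(1-\tfrac s2\big)g_2,\qquad4h_2=\big(1+\tfrac s2\big)g_2-\min\big(\tfrac s2,1-\tfrac s2\big)g_1.$$

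Thus $h_1\le g_1/2+O(\delta)$ and $h_2>0$, and the solution reaches $e_1$ within a further time $O(\delta)$.

At $e_1$ we have $4h=(-8-10q,\ 10-10q)+O(\delta)$. So $e_1$ is a trap uniformly in $q\in[0,1]$, and the proof of Lemma 2 applies. The LL goes on to learn $q=0$, which makes HL action 0 strictly best. The HL nevertheless stays at action 1, with value one instead of zero.
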